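# On the Oracle Strength of Induction and Far-Sighted Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly asymptotically optimal agents for all computable environments can be limit computable, but not computable. We compare the oracles that compute such agents under different discount functions. We require deterministic agents for all finite action and percept sets, and consider *regular* horizons, which include rational geometric discounting and horizons of order $t^a$ for rational $0<a<1$. The horizon's order of growth is a complete invariant: every oracle that suffices for horizon $h$ suffices for horizon $g$ if and only if $g=O(h)$. All these separations have limit-computable witnesses. Moreover, some oracle predicts every computable measure in Cesàro mean but suffices for no regular horizon.

## 1 Introduction

An agent is *weakly asymptotically optimal* if the time average of the gap between its value and the optimal value vanishes almost surely. Lattimore and Hutter showed that no computable deterministic agent achieves this in all computable environments [9]. Lattimore achieved it for sublinear horizons by combining a Bayesian agent with a knowledge-seeker [8]. Leike and Hutter made that agent limit computable [11].

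Their bounds put Solomonoff prediction, approximate knowledge-seeking, and optimal agents on the same level $\Delta^0_2$ of the arithmetical hierarchy. This leaves two questions open. Does learning to act take more computational power than learning to predict? Does the power needed depend on how far ahead the agent looks?

We answer both by comparing the oracles that solve these tasks. Let $\mathrm{Opt}(h)$ be the class of oracles that compute deterministic weakly asymptotically optimal agents with horizon $h$, for all finite action and percept sets. Let $\mathrm{Pred}$ be the corresponding class for prediction in Cesàro mean. For regular horizons (Definition 1) we prove the following.

- **Each order of growth is a different problem.** We have $\mathrm{Opt}(h)\subseteq\mathrm{Opt}(g)$ if and only if $g=O(h)$. Otherwise there are limit-computable optimal agents for $h$ from which no optimal agent for $g$ can be computed, even with two actions and two percepts (Theorem 14).
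- **Acting is strictly harder than predicting.** We have $\mathrm{Opt}(h)\subsetneq\mathrm{Pred}$, already for geometric discounting (Theorem 15).
- **Polynomial horizons have a sharp exponent.** For horizons of order $t^a$ with $0<a<1$, the oracle must narrow the first $n$ bits of every computable sequence to about $(\log n)^{1-a}$ candidates. Any smaller exponent suffices (Theorem 11).

In particular, with horizons suitably rounded,
$$\mathrm{Pred}\supsetneq\mathrm{Opt}(2)\supsetneq\mathrm{Opt}(\log\log t)\supsetneq\mathrm{Opt}(\log t)\supsetneq\mathrm{Opt}(t^{1/3})\supsetneq\mathrm{Opt}(t^{1/2}).$$

| Task | Sufficient | Necessary |
|---|---|---|
| Prediction | prior weight $n^{-o(1)}$ | |
| Acting, geometric discount | $n^{o(1)}$ candidates | prior weight $n^{-o(1)}$, which does not suffice |
| Acting, horizon $t^a$ | $(\log n)^{1-a-\varepsilon}$ candidates for some $\varepsilon>0$ | $(\log n)^{1-a+\varepsilon}$ candidates for each $\varepsilon>0$ |

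**Table 1.** What an oracle has to provide for the first $n$ bits of every computable sequence, for all large $n$.

Golowich, Moitra, and Rohatgi separate exploration from prediction for efficient algorithms under a cryptographic assumption [3]. Our separations are unconditional and allow unlimited running time. On the computability side, the closest works are those of Greenberg, Miller, and Nies on covering properties below PA degree [4], and of Ongay-Valverde and Schweber on escaping thin computable trees [15]. Our oracle constructions use bushy tree forcing, as presented by Khan and Miller [6], with a notion of largeness in the spirit of Goldstern and Shelah [2].

Section 3 builds agents from oracles, Section 4 extracts candidate lists from agents, and Section 5 proves the separations. A list of notation follows the references.

## 2 Preliminaries

### 2.1 Oracles

We follow [14] for computability theory. An oracle $A$ is *low* if $A'\le_T\emptyset'$, and *high* if $A'\ge_T\emptyset''$. Low oracles are limit computable and not high. By Martin's theorem, $A$ is high if and only if it computes a function that eventually dominates every computable function. Logarithms written $\log$ have base 2.

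### 2.2 General Reinforcement Learning

The action set $\mathcal A$ and percept set $\mathcal E$ are finite, and each percept carries a rational reward in $[0,1]$. We write $æ_{<t}$ for the history before time $t\ge1$ and $r_t$ for the reward at time $t$. A *policy* maps histories to actions. An environment $\mu$ is *computable* if its conditional probabilities $\mu(e_t\mid æ_{<t}a_t)$ are uniformly computable reals. A computable measure is a computable environment with one action.

We specify a discount function by its *horizon* $h$:
$$\Gamma_1:=1,\qquad\gamma(t):=\Gamma_t/h(t),\qquad\Gamma_{t+1}:=\Gamma_t-\gamma(t).$$
A constant horizon gives geometric discounting.

**Definition 1 (Regular Horizon).** A computable nondecreasing function $h$ with rational values greater than 1 is *regular* if, for some constant $C$, it is either

- *short*: $h(t)=o(\log t)$ and $h(t')/\log t'\le Ch(t)/\log t$ for $t'\ge t\ge2$; or
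- *long*: $h(t)=\Omega(\log t)$ and, for some $0\le\alpha<1$,
$$h(t')\le C(t'/t)^\alpha h(t)\quad\text{for }t'\ge t.\tag{1}$$

Examples are the rational constants greater than 1, $2+\lfloor\log\log(t+1)\rfloor$, $2+\lfloor\log t\rfloor$, and $1+\lceil t^a\rceil$ for rational $0<a<1$. **All horizons below are regular.**

Short horizons also satisfy (1), with a different constant. Hence $\Gamma_t=\sum_{s\ge t}\gamma(s)$, and the effective horizon of [11] is $\Theta(h(t))$ at every fixed accuracy. Since $\Gamma_s/\Gamma_t\le(1-1/h(s))^{s-t}$, we also have
$$\sum_{t\le s}\Gamma_s/\Gamma_t\le h(s).\tag{2}$$

The value and the *regret* of a policy $\pi$ are
$$V^\pi_\mu(æ_{<t}):=\frac1{\Gamma_t}\mathbb E^\pi_\mu\Big[\sum_{s\ge t}\gamma(s)r_s\,\Big|\,æ_{<t}\Big],\qquad D_t:=V^*_\mu(æ_{<t})-V^\pi_\mu(æ_{<t}),$$
where $V^*_\mu:=\sup_\pi V^\pi_\mu$. Note that $0\le D_t\le1$.

**Definition 2 (Optimality).** A policy is *weakly asymptotically optimal* for $h$, or just *optimal*, if $\frac1t\sum_{s\le t}D_s\to0$ almost surely in every computable environment. An oracle is in $\mathrm{Opt}(h)$ if for all finite $\mathcal A$ and $\mathcal E$ it computes an optimal policy.

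An oracle is in $\mathrm{Pred}$ if for every finite alphabet it computes rational next-symbol probabilities with the following property. For every computable measure, their total variation distance from the true probabilities tends to 0 in Cesàro mean, almost surely.

By bounded convergence, an optimal policy satisfies $\mathbb E\sum_{s\le t}D_s=o(t)$.

We write $\mathrm{TV}$ for total variation distance and put $\mathrm H^2(P,Q):=1-\sum_x\sqrt{P(x)Q(x)}$. The Hellinger distance $\mathrm H$ is a metric, and $\mathrm{TV}\le\sqrt2\,\mathrm H$.

### 2.3 Covers and Priors

Let $\mathbb B_u$ be the set of binary strings of length $2^u$. For an infinite binary sequence $X$, let $X^{(u)}$ be its prefix in $\mathbb B_u$.

**Definition 3 (Covers and Priors).** A *cover of size $k$* is a sequence of sets $S_u\subseteq\mathbb B_u$ with $|S_u|\le k(u)$ such that every computable $X$ has $X^{(u)}\in S_u$ for all large $u$.

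A *weakly universal prior* is a sequence of rational weights $w_u$ on $\mathbb B_u$, nonnegative and of total mass at most 1, such that $-\log w_u(X^{(u)})=o(u)$ for every computable $X$.

To apply these notions we encode environments as sequences.

**Lemma 4 (Rounding).** There is a constant $c_0$, depending only on $\mathcal E$, such that it suffices to verify Definition 2 in environments whose probabilities at time $t$ are positive multiples of $2^{-t-c_0}$.

*Proof.* Let $2^{c_0}\ge4|\mathcal E|$ and $N:=2^{t+c_0}$. For each history and action, compute integers $n_e$ with
$$0<n_e-\frac{N\mu(e\mid æ_{<t}a_t)}{1+2^{-t}}\le2.$$
Their sum is at most $N$. Give the remainder to one percept and divide by $N$ to obtain $\tilde\mu$.

At time $t$ we have $\mu\le(1+2^{-t})\tilde\mu$. Since $\prod_t(1+2^{-t})<\infty$, almost sure statements transfer from $\tilde\mu$ to $\mu$ under every policy. The conditional distributions differ by at most $2^{-t}$ in total variation, so values at time $t$ differ by at most $2^{1-t}$. ∎

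Listing the probabilities of a rounded environment in order of time gives a computable binary sequence. For an integer $d$ depending only on $\mathcal A$ and $\mathcal E$, its prefix in $\mathbb B_{dT}$ determines the environment up to time $2T$.

Our agents work in *epochs* $[T,2T)$ with $T=2^j$. The *candidates* of an epoch are the strings supplied by $S_{dT}$ or $w_{dT}$ that encode rounded environments. In all late epochs the true environment is a candidate. Where an algorithm below is undefined, it acts arbitrarily. For Cesàro convergence it suffices that the epoch averages tend to 0.

## 3 Oracles That Suffice

### 3.1 Induction

The first lemma is the usual argument for Bayesian mixtures.

**Lemma 5 (Prediction from a Prior).** An oracle that computes a weakly universal prior is in $\mathrm{Pred}$.

*Proof.* In each epoch, predict with the mixture $\xi$ of the candidates, started with weights proportional to $w_{dT}$. On the epoch's data we have $\xi\ge w\mu$, where $\ln(1/w)=o(T)$.

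Let $\mathrm H_t$ be the Hellinger distance between the two next-symbol distributions. The variable $\sqrt{\xi/\mu}\big/\prod_t(1-\mathrm H_t^2)$ has mean 1. So with probability at least $1-1/T$,
$$\sum_t\mathrm H_t^2\le\ln T+\tfrac12\ln(1/w)=o(T).$$
The claim follows from the Borel–Cantelli lemma and the Cauchy–Schwarz inequality. ∎

### 3.2 Optimism

The next agent pays about one horizon of regret per candidate. Optimism and elimination in finite classes are studied in [17, 10]. We test each candidate's promises by betting against them.

**Lemma 6 (Agents from Small Covers).** Suppose $A$ computes a cover of size $k$, and for every integer $d\ge1$,
$$\sum_j\big(k(d2^j)\,h(2^j)/2^j\big)^{1/3}<\infty.$$
Then $A\in\mathrm{Opt}(h)$.

*Proof.* Consider an epoch with $k$ candidates, including $\mu$. Put $\eta_t:=1/h(t)$ and fix a rational $\varepsilon\in(0,\frac12]$. Let $V_\nu$ be the optimal value in $\nu$ when rewards from time $2T$ on are dropped.

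Each candidate starts with score 1. At time $t$, choose a remaining candidate $\nu$ that maximizes $V_\nu(æ_{<t})$, call the maximum $U_t$, and play an optimal action for $\nu$. Multiply the score of $\nu$ by
$$\frac{1-\varepsilon Y_t}{1-\varepsilon U_t},\qquad\text{where }Y_t:=\eta_tr_t+(1-\eta_t)V_\nu(æ_{<t+1}).$$
Discard $\nu$ if its score is at least $1/\varepsilon$. All scores stay below $2/\varepsilon$. By the Bellman equation the score of $\mu$ is a nonnegative martingale, so $\mu$ is discarded with probability at most $\varepsilon$.

Suppose $\mu$ survives. Put $U_{2T}:=0$ and $\varphi(v):=\ln(1-\varepsilon v)$. Summing the logarithms of the scores gives
$$\sum_t\big(\varphi(Y_t)-\varphi(U_t)\big)\le k\ln(2/\varepsilon).$$
The function $\varphi$ is concave and decreasing. Unless $\nu$ is discarded at time $t$, we therefore have
$$\varphi(Y_t)\ge\eta_t\varphi(r_t)+(1-\eta_t)\varphi(U_{t+1}).$$
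At each of the at most $k$ exceptional times this fails by at most 1. Telescoping and using $-\varepsilon v-\varepsilon^2\le\varphi(v)\le-\varepsilon v$ on $[0,1]$, we obtain
$$\sum_t\eta_t(U_{t+1}-r_t)\le\varepsilon\sum_t\eta_t+\frac{k(1+\ln(2/\varepsilon))}{\varepsilon}.$$

Let $v_t:=V_\mu(æ_{<t})$, which is at most $U_t$ while $\mu$ survives. Define the realized returns by $G_{2T}:=0$ and $G_t:=\eta_tr_t+(1-\eta_t)G_{t+1}$. Then $\sum_t\eta_t(r_t-G_{t+1})=G_T\le1$. Including the event that $\mu$ is discarded, we get
$$\sum_t\eta_t\,\mathbb E[v_{t+1}-G_{t+1}]=O\big(\varepsilon T/h(T)+k/\varepsilon^2\big).$$

Each expectation on the left is nonnegative, and $\eta_t\ge1/h(2T)=\Omega(1/h(T))$. Moreover, $\mathbb ED_t\le\mathbb E[v_t-G_t]+\Gamma_{2T}/\Gamma_t$. By (2), the expected average regret of the epoch is
$$O\big(\varepsilon+kh(T)/(\varepsilon^2T)\big).$$
Choose $\varepsilon$ of order $(kh(T)/T)^{1/3}$. The expected epoch averages are then summable, so the averages tend to 0 almost surely. ∎

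### 3.3 Knowledge-Seeking

With a short horizon an agent can handle far more candidates. Like BayesExp [8], the following agent seeks information [16] whenever enough is available. Its optimistic weights and Hellinger analysis draw on [18, 1].

**Lemma 7 (Agents from Large Covers).** Let $h$ be short. Suppose $A$ computes a cover of size $k$ such that, for every $c$, we have $\log k(u)\le u2^{-ch(u)}$ for all large $u$. Then $A\in\mathrm{Opt}(h)$.

*Proof.* Consider epoch $T=2^j$ with $k$ candidates, including $\mu$. For an integer $c\ge1$, let $\ell$ be the least power of two with $\ell\ge ch(2T)$, and put
$$n:=T/\ell,\qquad\lambda:=(c|\mathcal A|^\ell)^{-2}.$$
Choose the largest $c\le j$ with $c\lceil\log(kT)\rceil\le\lambda n$. For fixed $c$ we have $\ell/\lambda=2^{O(h(T))}$, so the hypotheses imply that the chosen $c$ tends to infinity.

Divide the epoch into $n$ blocks of length $\ell$. A *plan* is a policy for one block. Let $\nu^p$ be the distribution of the block's percepts under candidate $\nu$ and plan $p$, given the history so far. Let $G_t$ be the normalized return from time $t$, truncated at the end of the block. Define
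$$R_\nu(p):=\frac1\ell\sum_{t\text{ in the block}}\Big(\max_{p'}\mathbb E_\nu^{p'}G_t-\mathbb E_\nu^pG_t\Big)\in[0,1],$$
where $p'$ ranges over the plans that agree with $p$ before time $t$. Backward induction gives each $\nu$ a plan with $R_\nu=0$. Also,
$$|R_\nu(p)-R_{\nu'}(p)|\le2\max_{p'}\mathrm{TV}(\nu^{p'},\nu'^{\,p'}).\tag{3}$$

Write $P_\nu$ for the likelihood under $\nu$ of the epoch's percepts so far. Give $\nu$ the weight
$$W_\nu:=\sqrt{P_\nu}\prod\big(1+\lambda R_\nu(p)\big),$$
where the product runs over the completed blocks and the plans played in them. Let $\omega$ be the normalized weights, and define
$$I(p):=\mathbb E_{\nu,\nu'\sim\omega}\mathrm H^2(\nu^p,\nu'^{\,p}).$$
If some plan has $I(p)\ge4\lambda$, play it. Otherwise play a plan minimizing $\mathbb E_{\nu\sim\omega}R_\nu(p)$. These comparisons involve only algebraic numbers and are decidable.

We claim that in the second case the minimum is at most $6/c$. For every plan $p$,
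$$\mathrm{TV}(\nu^p,\nu'^{\,p})\le\sum_{a\in\mathcal A^\ell}\mathrm{TV}(\nu^a,\nu'^{\,a}),$$
where fixed action sequences are regarded as plans. Under $\omega\times\omega$ the right side has mean at most $|\mathcal A|^\ell\sqrt{8\lambda}\le3/c$. Fix $\nu'$ for which its mean over $\nu$ is at most $3/c$. By (3), a plan with $R_{\nu'}=0$ proves the claim.

Now consider the potential $\Psi:=\sum_\nu W_\nu/\sqrt{P_\mu}$, which starts at $k$. The triangle inequality gives $I(p)\le4\,\mathbb E_\omega\mathrm H^2(\nu^p,\mu^p)$. So in either case, the conditional expectation of the factor by which $\Psi$ changes in a block is
$$\mathbb E_\omega\big[(1+\lambda R_\nu(p))(1-\mathrm H^2(\nu^p,\mu^p))\big]\le1+\lambda\mathbb E_\omega R_\nu(p)-I(p)/4\le1+6\lambda/c.$$
At the end of the epoch, the term for $\mu$ shows that $\Psi\ge\exp(\frac\lambda2\sum R_\mu)$. By Markov's inequality, with probability at least $1-1/T$,
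$$\sum R_\mu\le12n/c+2\ln(kT)/\lambda\le14n/c.$$

By (2), the average of $D_t$ over a block has conditional expectation at most $R_\mu(p)+1/c$. Since $n\ge c^3\log T$, the Azuma–Hoeffding inequality shows that the epoch average is at most $16/c$ with probability at least $1-2/T$. The Borel–Cantelli lemma finishes the proof. ∎

### 3.4 Changing the Horizon

**Lemma 8 (Change of Clock).** If $g=O(h)$, then $\mathrm{Opt}(h)\subseteq\mathrm{Opt}(g)$.

*Proof.* We run an optimal agent for $h$ on a virtual clock. Superscripts indicate the horizon. Put $t(u):=\min\{t\mid\Gamma^g_t\le\Gamma^h_u\}$. Virtual step $u$ consists of the real steps in $[t(u),t(u+1))$, possibly none. Note that $\Gamma^g_{t(u)}=\Theta(\Gamma^h_u)$.

*The clocks.* The increments of $-\ln\Gamma^h_u$ are $\Theta(1/h(u))$. By (1), $-\ln\Gamma^h_u=\Theta(u/h(u))$, and likewise for $g$. Hence
$$t(u)/g(t(u))=\Theta(u/h(u)).\tag{4}$$
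Together with $g=O(h)$ and (1), this gives $t(u)=O(u)$ and then $g(t(u+1))=O(h(u))$. The real steps of virtual step $u$ satisfy $\Gamma^h_{u+1}<\Gamma^g_t\le\Gamma^h_u$. Their number is therefore at most $1+O(g(t(u+1))/h(u))$, which is bounded.

Let a virtual action be a plan for this bounded number of steps. A virtual percept consists of the resulting real percepts and a reward $r'_u$, defined next. Both virtual alphabets are finite.

*The rewards.* Fix an integer $N\ge2/(h(1)-1)$. Keep a balance with $b_1:=0$ and
$$b_{u+1}:=b_u+\tfrac12\sum_{t(u)\le t<t(u+1)}\gamma^g(t)r_t-\gamma^h(u)r'_u,$$
where $r'_u$ is the largest element of $\{0,1/N,\dots,1\}$ that leaves $b_{u+1}\ge0$.

By induction, $b_u+\frac12\Gamma^g_{t(u)}\le\Gamma^h_u$. If $r'_u=1$, the inductive step is immediate. Otherwise $b_{u+1}<\gamma^h(u)/N\le\Gamma^h_{u+1}/2$, which also gives it. Thus $b_u\to0$, and on every trajectory
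$$\sum_{v\ge u}\gamma^h(v)r'_v=b_u+\tfrac12\sum_{t\ge t(u)}\gamma^g(t)r_t.$$
Real and virtual policies simulate each other, so the virtual regret $D'_u$ satisfies $\Gamma^h_uD'_u=\frac12\Gamma^g_{t(u)}D_{t(u)}$. In particular, $D_{t(u)}=O(D'_u)$. The virtual environment is computable, so $D'_u\to0$ in Cesàro mean almost surely.

*The averages.* Let $t>1$ be in the range of $t(\cdot)$, with preimage $[u,u')$. Then $\Gamma^h_{u-1}\ge\Gamma^g_{t-1}$ and $\Gamma^h_{u'}<\Gamma^g_t$. Taking logarithms and using (4),
$$u'-u\ge\tfrac12(u'-u+1)=\Omega(h(u)/g(t))=\Omega(u/t).$$
By (1) and (4), the virtual times mapped into $[T,2T)$ lie in $[U,O(U)]$, where $U$ is the least of them. Hence the sum of $D_t$ over the times $t\in[T,2T)$ in the range of $t(\cdot)$ is
$$O(T/U)\sum_{u\le O(U)}D'_u=o(T).$$

It remains to treat the times inside virtual steps. By the Bellman equations, $\Gamma^g_tD_t$ is a supermartingale. The total real regret within virtual step $u$ is therefore bounded and has conditional expectation $O(D_{t(u)})$. The strong law for bounded martingale differences, applied to the nonempty virtual steps, completes the proof. ∎

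## 4 What an Optimal Agent Computes

An agent sees only $O(t)$ bits by time $t$, yet we want candidates for strings of length $2^t$. We show the agent a random context of $t$ bits and test it on the corresponding symbol of a codeword. List decoding was used to compare oracles by Monin [13]. The code we need comes from a standard random coding argument.

**Lemma 9 (Codes).** Let $Q$ be a finite set and $\theta\le2^{-8}$. Let $\mathcal F_m$ be finitely many families of subsets of $Q$, all of density at most $\theta$, and let $\Lambda_m$ be positive integers with $\sum_m|\mathcal F_m|\theta^{\Lambda_m/4}<1$. Then there are maps $f_x:\{0,1\}^t\to Q$, for $x\in\mathbb B_t$, with the following property. For every $m$ and every choice of sets $F_z\in\mathcal F_m$, fewer than $\Lambda_m$ strings $x$ *pass*, meaning that $f_x(z)\in F_z$ for at least half of all $z$.

*Proof.* Let $n:=2^t$ and choose all values independently and uniformly. For fixed sets $F_z$, a string passes with probability at most $2^n\theta^{n/2}$. The probability of a violation is thus at most
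$$\sum_m|\mathcal F_m|^n(4^n\theta^{n/2})^{\Lambda_m}\le\sum_m\big(|\mathcal F_m|\theta^{\Lambda_m/4}\big)^n<1.\qquad∎$$

Such a code can be found by exhaustive search.

### 4.1 Locks

Rewards hidden behind long action sequences are a familiar obstacle to exploration [9]. We make the reward for opening a lock only slightly biased. This lets us simulate the agent without knowing the keys.

**Lemma 10 (Lists from Locks).** Let $\delta\in(0,1]$ be rational, and let $t_i,\ell_i,q_i$ be computable sequences of positive integers. Put
$$n_i:=\Big\lfloor\frac{t_i}{2\ell_i}\Big\rfloor,\qquad M_i:=(1+\delta)^{q_1+\dots+q_i},\qquad K_i:=\Big\lceil2M_i\binom{n_i}{q_i}\Big\rceil.$$
Assume that
$$t_{i+1}\ge3t_i,\quad16\le\ell_i=\Theta(g(t_i)),\quad q_i\le n_i,\quad q_i=o(n_i),\quad K_i\le2^{\ell_iq_i/2}.$$
Then every optimal policy $\pi$ for $g$, with two actions and with rewards $0,1$ as percepts, computes lists $L_i\subseteq\mathbb B_{t_i}$ of size at most $9K_i$ with the following property. For every computable sequence $x_i\in\mathbb B_{t_i}$, we have $x_i\in L_i$ for all large $i$.

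*Proof.* We drop the index $i$ from $\ell,q,n,M,K$. Apply Lemma 9 to $Q:=(\{0,1\}^\ell)^q$ and the family of its $K$-element subsets, with $\theta:=|Q|^{-1/2}$ and $\Lambda:=9K$. Its hypothesis holds because $|Q|^{K-9K/8}<1$.

*The environment.* Stage $i$ begins by showing a uniformly random context $z$ during $[t_i,2t_i)$. This determines $q$ keys, the components of $f_{x_i}(z)$. Then come $n$ rounds of $2\ell$ steps.

In the first half of a round the percepts are 0, and the actions form a guess. The round is *successful* if the guess equals the first key not yet found. Next, one coin is tossed and its outcome is paid at every step of the second half. The coin shows 1 with probability $(1+\delta)/2$ in a successful round, and $1/2$ otherwise. All remaining percepts are 0. The stage is *finished* if all keys are found.

This environment $\mu$ is computable. Let $\mu_0$ be the same environment with all coins fair. It does not depend on the $x_i$, and its value $V_0$ does not depend on the policy.

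*Late stages are probably finished.* We have $V^\pi_\mu-V_0=\frac\delta2B^\pi_t$. Here $B^\pi_t$ is the conditional expectation of the sum of $\gamma(s)/\Gamma_t$ over the payout steps $s$ of successful rounds whose coin is tossed at time $t$ or later. So $D_t=\frac\delta2(B^*_t-B^\pi_t)$, where $B^*_t$ is the supremum over policies.

Let $J$ be the set of times in the first $n-1$ rounds. The stage contains at most $q\ell$ successful payout steps. Applying (2) to each of them, and to the times from $3t_i$ on, gives
$$\sum_{t\in J}\mathbb EB^\pi_t\le q\ell+g(3t_i)=o(t_i).$$

If the stage remains unfinished, then at every $t\in J$ a key is missing. Some policy then obtains a new successful payout within $4\ell$ steps. Hence
$$B^*_t\ge\frac{\ell}{g(3t_i)}\Big(1-\frac1{g(t_i)}\Big)^{4\ell}\ge\kappa$$
for a constant $\kappa>0$. Since $|J|\sim t_i$ and $\sum_{t\in J}\mathbb ED_t=o(t_i)$, stage $i$ is finished with probability tending to 1.

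*The lists.* For $y\in Q$, let $p(z,y)$ be the $\mu_0$-probability, given the context $z$, that $y$ is a subsequence of the guesses in stage $i$. This rational number is computable from $\pi$, and $\sum_yp(z,y)\le\binom nq$. So we can compute a $K$-element set $F_z$ containing all $y$ with $p(z,y)\ge1/(2M)$. Let $L_i$ be the set of strings that pass.

On histories up to the end of stage $i$ we have $\mu\le M\mu_0$, and $z$ is uniform in both environments. If $f_{x_i}(z)\notin F_z$, the stage is therefore finished with conditional probability below $1/2$. If $x_i\notin L_i$, it is thus unfinished with probability above $1/4$. This can hold for only finitely many $i$. ∎

Let $\beta(A)$ be the infimum of all $\beta$ such that $A$ computes a cover of size $O(u^\beta)$, with $\inf\emptyset:=\infty$.

**Theorem 11 (Threshold for Polynomial Horizons).** Let $h$ be a long regular horizon with $h(t)=t^{a+o(1)}$, where $0\le a<1$. Then
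$$\beta(A)<1-a\ \Longrightarrow\ A\in\mathrm{Opt}(h)\ \Longrightarrow\ \beta(A)\le1-a.$$

*Proof.* The first implication follows from Lemma 6.

For the second, fix a rational $\delta\in(0,\frac12]$ and an integer $C$ with $Ch(t)\ge4\log t$ for all $t$. Apply Lemma 10 with $t_i:=3^{i+i_0}$ for a large $i_0$, with $q_i:=1$, and with $\ell_i:=\lceil Ch(t_i)\rceil$. Then $M_i\le t_i^\delta$, so
$$K_i\le t_i^2\le2^{\ell_i/2}\qquad\text{and}\qquad K_i\le t_i^{1-a+\delta+o(1)}.$$
Take $x_i:=X^{(t_i)}$. For $t_{i-1}<u\le t_i$, let $S_u$ consist of the prefixes of the members of $L_i$. This is a cover of size $u^{1-a+\delta+o(1)}$, and $\delta$ was arbitrary. ∎

### 4.2 Bets

Under geometric discounting we exploit a different difficulty. An agent must at some point stop paying to test whether apparent noise has a pattern. The time at which it gives up bounds the number of patterns it can recognize. A similar tension underlies lower bounds for model selection in bandits [12].

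**Lemma 12 (Lists from Bets).** Let $A\in\mathrm{Opt}(h)$ and $t_i:=4^{i+3}$. Then $A$ computes a total function that maps $x_{<i}\in\prod_{l<i}\mathbb B_{t_l}$ to a list $L(x_{<i})\subseteq\mathbb B_{t_i}$, such that for every computable sequence $(x_i)$,
$$x_i\in L(x_{<i})\text{ for all large }i,\qquad\text{and}\qquad|L(x_{<i})|\le2^{o(t_i)}.$$

*Proof.* By Lemma 8 we may assume that $h$ is the constant $10/9$. Write $t:=t_i$.

*The code.* Let $Y\subseteq\{0,1\}^t$ be the set of strings with fewer than $t/4$ ones. Its density is at most $e^{-t/8}\le2^{-13}$. For $1\le m\le t$, let $\mathcal F_m$ consist of the sets $E\cup Y$ of density at most $2^{-8}$ such that $E$ is decided by a decision tree of depth $m$. Then $|\mathcal F_m|\le(2t)^{2^m}$. Lemma 9 applies with $\Lambda_m:=t2^m$, because $\sum_m(2t/4^t)^{2^m}<1$.

*The environment.* Stage $i$ shows a uniformly random context $z$ during $[t,2t)$. Put $y:=f_{x_i}(z)$. A hidden fair coin makes the stage *live* or *dead*. In each of the next $t$ steps the agent either takes the safe reward $5/8$ or bets. A bet in the $s$-th of these steps pays $y_s$ in a live stage and a fresh fair bit in a dead stage. Outside the stages the percept is 0. This environment is computable.

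Until a bet contradicts $y$, the posterior probability of a live stage is at least $1/2$. The mean reward of a bet is then at least $3/4$ if $y_s=1$, and at most $1/4$ otherwise. After a contradiction it is $1/2$. So the greedy rule is to bet exactly when $y_s=1$ and no contradiction has occurred. Each deviation from this rule has regret at least
$$\tfrac9{10}\cdot\tfrac18-\tfrac1{10}=\tfrac1{80}.$$
An optimal policy therefore makes $o(t)$ expected deviations in stage $i$, conditional on either outcome of the hidden coin.

*The budget.* Let $b_i$ be the expected number of bets given that stage $i$ is dead. In a dead stage, each bet contradicts $y$ with probability $1/2$. Hence $b_i\le2+o(t)$. Both $b_i$ and the distribution of the history $v$ before stage $i$ are computable from $A$ and $x_{<i}$, without knowing $x_i$. Put
$$m:=\min\{t,\lceil2^{13}b_i\rceil+1\}=o(t).$$

*The lists.* Let $E_{v,z}$ be the set of all $y'\in\{0,1\}^t$ such that the policy, after $v$ and $z$, bets more than $m$ times when the bets are paid according to $y'$. This set is decided by a tree of depth $m$. By Markov's inequality for the dead stage, its mean density is at most $2^{-13}$.

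Put $F_{v,z}:=E_{v,z}\cup Y$ if this set has density at most $2^{-8}$, and $F_{v,z}:=Y$ otherwise. The second case has probability at most $1/16$. Let $L(x_{<i})$ consist of the strings that pass $(F_{v,z})_z$ with probability at least $1/2$ over $v$. Its size is at most $2\Lambda_m=2^{o(t)}$.

If $y\notin E_{v,z}\cup Y$, then the policy deviates at least $t/4-m$ times in a live stage. This event thus has probability $o(1)$. So for large $i$ we have $f_{x_i}(z)\notin F_{v,z}$ with probability at most $1/4$. By Markov's inequality, $x_i\in L(x_{<i})$. ∎

## 5 Separating the Oracles

### 5.1 Big Sets

Fix computable sequences of finite sets $B_i$ and positive integers $k_i$, indexed by *levels* $i\ge1$. Our oracles are sequences in which $A(i)$ is a multiset of $k_i$ elements of $B_i$. Their finite prefixes are called *nodes*. Let $N_i$ be the number of nodes of length $i-1$. Then
$$\log N_i\le\sum_{l<i}k_l\log|B_l|.\tag{5}$$

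A family of multisets at level $i$ is *$m$-big* if every multiset of at most $m$ elements of $B_i$ is contained in one of its members.

Now let $m$ be a function from levels to positive integers. A set $C$ of nodes is *$m$-big above $\sigma$* if there is a finite tree with root $\sigma$ and all leaves in $C$, in which the successors of each inner node of length $i-1$ form an $m(i)$-big family. Otherwise $C$ is *$m$-small above $\sigma$*. For computably enumerable (c.e.) $C$ and computable $m$, bigness is a $\Sigma^0_1$ property.

Parts (i) and (ii) of the next lemma adapt standard facts on bushy trees [6, Sec. 2].

**Lemma 13 (Big Sets).**

(i) If $C\cup C'$ is $(m+m')$-big above $\sigma$, then $C$ is $m$-big or $C'$ is $m'$-big above $\sigma$.

(ii) If $C$ is $m$-big and $F$ is $m$-small above $\sigma$, then $F$ is $m$-small above some extension of $\sigma$ in $C$.

(iii) Let $i>|\sigma|$. Suppose each node of $C$ has length at least $i$ and carries a list of at most $k'$ elements of a set $B'$, where $|B'|>k'N_i$. Let $m^+$ equal $m$ below level $i$, and $(k'+1)m$ from level $i$ on. If $C$ is $m^+$-big above $\sigma$, then for some $x\in B'$ the set $C_x$ of nodes in $C$ whose list omits $x$ is $m$-big above $\sigma$.

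*Proof.* (i) Suppose that no member of one family contains the multiset $Y$, and no member of another contains $Y'$. Then no member of their union contains the sum of $Y$ and $Y'$. This proves the statement for families, and induction on the tree gives it for sets of nodes.

(ii) Otherwise, attach a tree witnessing the bigness of $F$ to each leaf of a tree for $C$. The result shows that $F$ is $m$-big above $\sigma$.

(iii) Fix a witnessing tree and a node $\rho$ of length $i-1$ in it. For any $k'+1$ distinct elements $x$, the sets $C_x$ cover $C$. By (i), one of them is $m$-big above $\rho$. So $C_x$ is $m$-small above $\rho$ for at most $k'$ elements $x$. Since $|B'|>k'N_i$, some $C_x$ is $m$-big above all such $\rho$, and hence above $\sigma$. ∎

If $m(i)\le k_i$ for all $i>|\sigma|$, then the extensions of $\sigma$ of any given length form an $m$-big set. By (ii), we can then lengthen $\sigma$ while keeping a given set $m$-small.

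### 5.2 A Hierarchy of Agents in $\Delta^0_2$

**Theorem 14 (The Horizon Determines the Oracles).** Let $g$ and $h$ be regular horizons. Then $\mathrm{Opt}(h)\subseteq\mathrm{Opt}(g)$ if and only if $g=O(h)$. If $g\ne O(h)$, there is a low oracle in $\mathrm{Opt}(h)$ that computes no optimal policy for $g$, even with two actions and with rewards $0,1$ as the only percepts.

*Proof.* By Lemma 8 it remains to treat $g\ne O(h)$. We build an oracle whose lists are slightly longer than those that an agent for $g$ would compute.

*Parameters.* We choose a computable sequence $t_i\ge3^i$ with $t_{i+1}\ge3t_i$ and
$$g(t_i)\ge2^{5i}h(t_i).$$
Each $t_i$ can be taken as large as we like, given the earlier choices. We use Lemma 10 with $\delta:=1$, and put $k'_i:=9K_i$ and $k_i:=2^ik'_i$.

If $g$ is long, take $q_i:=1$ and $\ell_i:=\lceil Cg(t_i)\rceil$, where $C$ is a positive integer with $Cg(t)\ge4\log t$ for all $t$. Then $K_i=2^{i+1}n_i\le t_i^2\le2^{\ell_i/2}$, and
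$$k_i\le9\cdot4^it_i/g(t_i)\le9\cdot8^{-i}t_i/h(t_i).\tag{6}$$

If $g$ is short, take $\ell_i:=\lceil g(t_i)\rceil\ge32$ and $q_i:=\lceil n_i2^{-\ell_i/4}\rceil$. Choose $t_i$ so large that $q_i\ge\sum_{l<i}q_l$. Then $K_i\le2\cdot4^{q_i}(e2^{\ell_i/4})^{q_i}\le2^{\ell_iq_i/2}$.

In both cases Lemma 10 applies, and
$$\log k_i\le t_i2^{-g(t_i)/4}+O(\log t_i).\tag{7}$$
Put $u_i:=\lfloor t_i/2\rfloor$ and $B_i:=\mathbb B_{u_{i+1}}$. By (5), $\log N_i\le2^{u_i}\sum_{l<i}k_l$. Taking $t_i$ large, we also ensure that $k'_i\ge k'_{i-1}$ and $|\mathbb B_{t_i}|>k'_iN_i$.

*Diagonal values.* Let $\Phi_e$ enumerate the Turing functionals. Let $C_{e,i}$ be the c.e. set of nodes $\tau$ of length at least $i$ such that $\Phi_e^\tau(i)$ outputs a list of at most $k'_i$ elements of $\mathbb B_{t_i}$.

Computably assign to each level a triple $(e,\sigma,m)$ of an index, a node, and a positive integer, so that each triple occurs infinitely often. At a level $i$ with triple $(e,\sigma,m)$, search for $x\in\mathbb B_{t_i}$ such that the nodes of $C_{e,i}$ omitting $x$ are $m$-big above $\sigma$. Let $\chi(i)$ be the first $x$ found. The function $\chi$ is partial computable.

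*Construction.* We maintain a node $\sigma$, a positive integer $m$, and a c.e. set $F$ of forbidden nodes that is closed under extension. The invariant is that $F$ is $m$-small above $\sigma$ and that $m\le k_i$ for all $i>|\sigma|$. We start with $\sigma$ and $F$ empty and $m=1$. Before each step we lengthen $\sigma$ until $2m\le2^{|\sigma|}$, preserving the invariant. We interleave three kinds of steps.

1. For each partial computable $\psi$ with $\psi(i)\in B_i$, add to $F$ all nodes $\tau$ such that, at some level $|\sigma|<i\le|\tau|$, the value $\psi(i)$ converges and is missing from $\tau(i)$. This set is 1-small above $\sigma$, because in a 1-big tree we can always follow a successor containing $\psi(i)$. Replace $m$ by $m+1$.

2. For each $e$, ask whether $\{\tau\mid\Phi_e^\tau(e)\text{ converges}\}$ is $m$-big above $\sigma$. If so, extend $\sigma$ into this set by Lemma 13(ii). Otherwise add it to $F$ and double $m$.

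3. For each $e$, infinitely often, pick a level $i>|\sigma|$ whose triple is the current $(e,\sigma,m)$. If $\chi(i)$ converges, use Lemma 13(ii) to extend $\sigma$ to a node of $C_{e,i}$ that omits $\chi(i)$.

   Otherwise $C_{e,i}$ is $m^+$-small above $\sigma$ by Lemma 13(iii). Add it to $F$, which is then $(m+m^+)$-small. We have $2m\le k_l$ for $|\sigma|<l<i$, and $(k'_i+2)m\le k_i\le k_l$ for $l\ge i$. So we can extend $\sigma$ to length $i$ and replace $m$ by $(k'_i+2)m$.

Let $A$ be the union of the nodes $\sigma$. No prefix of $A$ is ever forbidden. The construction is computable in $\emptyset'$, and step 2 decides $A'$. So $A$ is low.

*The oracle does not suffice for $g$.* Otherwise some $\Phi_e^A$ computes the lists $L_i$ of Lemma 10. The second case of step 3 then never occurs for $e$. So $\chi(i)$ converges to a value outside $L_i$ for infinitely many $i$.

Let $s(n)$ be the least $s$ such that this is observed within $s$ steps for some $i\in[n,s]$. The function $s$ is $A$-computable. Since $A$ is not high, some increasing computable $f$ satisfies $f(n)\ge s(n)$ infinitely often. Put $x_i:=\chi(i)$ if this converges within $f(i)$ steps, and let $x_i$ be all zeros otherwise. This computable sequence escapes $L_i$ infinitely often, contradicting Lemma 10.

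*The oracle suffices for $h$.* For $u_i<u\le u_{i+1}$, let $S_u$ consist of the prefixes in $\mathbb B_u$ of the members of $A(i)$. By step 1 this is a cover, of size $k(u)=k_i$. Note that $2u\ge t_i$.

If $h$ is long, then $g$ is long too, since $g\ne O(h)$. Fix $d$. For $u_i<dT\le u_{i+1}$, (1) and (6) give
$$k(dT)h(T)/T=O\big(8^{-i}(t_i/T)^{1-\alpha}\big).$$
The cube roots sum to $O(2^{-i})$ over the powers of two $T$ in this range. So Lemma 6 applies.

If $h$ is short, fix $c$. We show that for large $u$ each term of (7) is at most half of $u2^{-ch(u)}=u^{1-o(1)}$. This is clear for the logarithmic term. It is also clear for the first term when $2u>t_i^2$. When $2u\le t_i^2$, shortness gives $h(u)=O(h(t_i))$. Then $g(t_i)/4\ge ch(u)+2$ for large $i$, and the claim follows from $t_i\le2u$. So Lemma 7 applies. ∎

### 5.3 Induction Does Not Suffice

A weakly universal prior gives the truth weight $2^{-o(u)}$, but need not reveal how small the $o(u)$ term is. A predictor does not need this information. By Lemma 12, an agent has to commit to a list of definite length.

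**Theorem 15 (Acting Is Harder than Predicting).** For every regular horizon $h$, each oracle in $\mathrm{Opt}(h)$ computes a weakly universal prior, and so $\mathrm{Opt}(h)\subseteq\mathrm{Pred}$. There is an oracle that computes a weakly universal prior, and hence lies in $\mathrm{Pred}$, but lies in $\mathrm{Opt}(h)$ for no regular $h$.

*Proof.* Let $t_i:=4^{i+3}$, and take the lists of Lemma 12. Let $p(\cdot\mid x_{<l})$ spread mass $1/2$ uniformly over $\mathbb B_{t_l}$, and mass $1/2$ uniformly over $L(x_{<l})$ if that list is nonempty. For $x\in\mathbb B_{t_i}$ with prefixes $x_l\in\mathbb B_{t_l}$, put
$$w_{t_i}(x):=\prod_{l\le i}p(x_l\mid x_{<l}).$$
Along a computable sequence, $-\log w_{t_i}=\sum_{l\le i}o(t_l)=o(t_i)$. Taking marginals for $t_{i-1}<u<t_i$ gives a weakly universal prior. With Lemma 5 this proves the first statement.

*The forcing.* For the second statement, put $B_i:=\mathbb B_{2t_i}$ and $k_i:=2^{t_i}$. By (5), $\log N_i\le2\cdot2^{3t_i/4}$, so $|\mathbb B_{t_i}|>k_iN_i$. For rational $\theta\in(0,1)$, let $m_\theta(i):=\lfloor k_i^\theta\rfloor$.

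A *condition* is a triple $(\sigma,F,\theta)$ in which $F$ is a c.e. set of nodes, $\sigma\notin F$, and $F$ contains every node above which it is $m_\theta$-big. We call $\sigma$ the *stem*. A condition *extends* another if it extends the stem and includes the set $F$. The parameter $\theta$ may change.

Every c.e. set that is $m_\theta$-small above $\sigma$ is contained in the set $F$ of some condition $(\sigma,F,\theta)$. Indeed, by Lemma 13(ii) we can take for $F$ all nodes above which the given set is $m_\theta$-big. Stems can always be lengthened.

Choose a sequence of successively extending conditions that is generic in the following sense. For each of the countably many arithmetically definable sets of conditions, the sequence contains a member of the set or a condition with no extension in the set. Let $A$ be the union of the stems.

*The oracle computes a prior.* Fix a computable $X$, a rational $\theta_0\in(0,1)$, and a condition $(\sigma,F,\theta)$. Pick $\theta'\in(\max\{\theta,\theta_0\},1)$, and lengthen $\sigma$ until $m_\theta+m_{\theta_0}\le m_{\theta'}$ at all remaining levels.

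Consider the nodes that have fewer than $m_{\theta_0}(i)$ copies of $X^{(2t_i)}$ at some level $i>|\sigma|$. They form an $m_{\theta_0}$-small set above $\sigma$. By Lemma 13(i), an extension with parameter $\theta'$ forbids them all. By genericity, for every $X$ and $\theta_0$ the multiset $A(i)$ contains at least $m_{\theta_0}(i)$ copies of $X^{(2t_i)}$ for all large $i$.

For $t_i/2<u\le2t_i$, let $w_u(x)$ be the fraction of the members of $A(i)$ with prefix $x$. For large $u$ we get $-\log w_u(X^{(u)})\le2(1-\theta_0)u+1$. Since $\theta_0$ was arbitrary, this prior is weakly universal.

*A sequence that defeats an agent.* Suppose that $A\in\mathrm{Opt}(h)$, and let $\Phi^A$ compute the function $L$ of Lemma 12. For an input $x_{<i}$, let $\mathrm{Conv}(x_{<i})$ be the set of nodes of length at least $i$ on which $\Phi$ outputs a subset of $\mathbb B_{t_i}$.

Since $\Phi^A$ is total, no condition in our sequence forbids an entire set $\mathrm{Conv}(x_{<i})$. So some condition $P_0$ in the sequence, with stem $\sigma_0$ and set $F_0$, has no extension that does. It follows that
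$$F_0\cup\mathrm{Conv}(x_{<i})\text{ is }m_\zeta\text{-big above }\tau\tag{8}$$
for every input $x_{<i}$, every $\tau$ extending $\sigma_0$, and every rational $\zeta\in(0,1)$.

We now define a computable sequence $(x_i)$. Computably assign to each level a triple $(\tau,\theta,\zeta)$, where $\tau$ extends $\sigma_0$ and $\theta,\zeta\in(0,1)$ are rational, so that each triple occurs infinitely often. At level $i$, search for a finite tree witnessing (8). Let $C$ be the finite set of its leaves that were found in $\mathrm{Conv}(x_{<i})$ with a list of length at most $k_i^{(1-\theta)/2}$.

If there is an $x\in\mathbb B_{t_i}$ such that the nodes of $C$ omitting $x$ are $m_\theta$-big above $\tau$, let $x_i$ be the first such $x$. Otherwise let $x_i$ be all zeros. By (8), this procedure always halts.

*The contradiction.* We have $x_i\in L(x_{<i})$ for all large $i$. So the generic sequence contains a condition $P_1=(\sigma_1,F_1,\theta)$ extending $P_0$ such that, beyond some fixed level, no stem of an extension outputs a list omitting $x_i$.

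Put $\varepsilon:=(1-\theta)/2$. We also have $|L(x_{<i})|\le k_i^\varepsilon$ for all large $i$. So there is a further condition $P_2=(\tau,F_2,\theta')$ such that, beyond some fixed level, no stem of an extension outputs a longer list on $x_{<i}$.

Choose a rational $\zeta\in(\max\{\theta',\theta+\varepsilon\},1)$. Lengthen the stem $\tau$ of $P_2$ until
$$m_\zeta(l)\ge m_{\theta'}(l)+2k_l^{\theta+\varepsilon}\quad\text{for all }l>|\tau|.$$
Take a level $i>|\tau|$, beyond both fixed levels, whose triple is $(\tau,\theta,\zeta)$.

Every leaf of the tree found at level $i$ lies in $F_2\cup C$. This is because $F_0\subseteq F_2$, and a leaf outside $F_2$ is the stem of an extension of $P_2$. The set $F_2$ is $m_{\theta'}$-small above $\tau$. Put $k':=\lfloor k_i^\varepsilon\rfloor$, so that $m_\theta^+(l)\le2k_l^{\theta+\varepsilon}$ at all levels. By Lemma 13(i), $C$ is $m_\theta^+$-big above $\tau$.

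By Lemma 13(iii) and the choice of $x_i$, the nodes of $C$ that omit $x_i$ are $m_\theta$-big above $\tau$. Since $\tau\notin F_1$, one such node $\rho$ lies outside $F_1$. Then $(\rho,F_1,\theta)$ extends $P_1$ and its stem outputs a list omitting $x_i$. This contradicts the choice of $P_1$. ∎

The hierarchy of horizons is invisible to c.e. oracles such as the halting problem.

**Corollary 16 (Classical Oracles).** Let $h$ be regular. The oracles that are high or of PA degree form a proper subclass of $\mathrm{Opt}(h)$. A c.e. oracle is in $\mathrm{Opt}(h)$ if and only if it is high.

*Proof.* By Jockusch [5], an oracle that is high or of PA degree computes a sequence of sets that includes every computable set. The first $\lceil\log u\rceil$ of these sets give a cover, and Lemma 6 applies to every regular horizon. By (1) there is a regular $g\ne O(h)$. The oracle of Theorem 14 then shows that the inclusion is proper.

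Now let $A\in\mathrm{Opt}(h)$, with the prior of Theorem 15. Let $f(u)$ be a string of length $2^{u-1}$ that has least $w_u$-mass as the second half of a string. This mass is at most $2^{-2^{u-1}}$. So for every computable $X$ and all large $u$, $f(u)$ differs from the second half of $X^{(u)}$. These halves can be prescribed independently, so $f$, read in binary, eventually differs from every computable function.

By [7], an oracle computing such a function is high or computes a diagonally noncomputable function. By Arslanov's criterion [14], a c.e. oracle of the second kind is Turing complete, and hence high. ∎

## 6 Summary

Limit computability is an upper bound for many inequivalent learning problems. For regular horizons and deterministic agents over all finite alphabets, two discount functions require the same oracles exactly when their horizons agree up to a constant factor. These differences already occur among low oracles (Theorem 14). Prediction in Cesàro mean lies strictly below all these problems (Theorem 15).

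The proofs identify two costs of exploration. An agent has to cut off its list of hypotheses, while a predictor can keep all of them at small weight. A far-sighted agent also needs a shorter list, because each test can take a whole horizon. For a horizon of order $t^a$, the critical length of the list at time $t$ has exponent $1-a$ (Theorem 11).

## List of Notation

| Symbol | Meaning |
|---|---|
| $\mathcal A,\mathcal E$ | finite action and percept sets |
| $æ_{<t}$ | the history before time $t$ |
| $g,h$ | regular horizons |
| $\gamma,\Gamma_t$ | the discount function and its tail sum |
| $D_t$ | the regret $V^*_\mu-V^\pi_\mu$ at time $t$ |
| $\mathrm{Opt}(h),\mathrm{Pred}$ | the oracles sufficient for acting and for predicting |
| $\mathbb B_u$ | the binary strings of length $2^u$ |
| $X^{(u)}$ | the first $2^u$ bits of $X$ |
| $S_u,w_u$ | a cover and a prior |
| $\beta(A)$ | the infimal exponent of an $A$-computable cover |
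| $\sigma,\tau,\rho$ | nodes, i.e., finite prefixes of an oracle |
| $\Phi$ | a Turing functional |

## Open Questions

1. Can the oracle of Theorem 15 be made limit computable?
2. Does Theorem 14 extend to nearly linear horizons such as $t/\log t$?
3. Does $\mathrm{Opt}(h)$ change if the agents may randomize, or if only binary actions and percepts are required?
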